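# Which Benchmarks Can Multi-Distribution Learning Afford: The Price of Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner samples from $k$ distributions with bounded label noise that share a Bayes classifier in a class of VC dimension $d$. Hanashiro, Shetty and Jaillet showed that competing with the largest Bayes error has a cost additive in $d$ and $k$, whereas competing with each distribution's own Bayes error does not. We ask which property of a benchmark decides this, and what knowledge of the noise levels would help.

For every benchmark that is monotone in the Bayes errors, we determine the sample complexity up to logarithmic factors and a constant change of scale. The single-task cost $d/\epsilon$ is multiplied by an explicit parameter that we call *fragility*. If each distribution competes with its noisiest neighbor in a graph, this parameter is of the order of the independence number. If the Bayes errors are known to lie in a convex lattice, the multiplier for matching all of them is the fat-shattering dimension of the lattice. For example, knowing only their ranking gives the rate $\tilde\Theta(\min\{kd/\epsilon,(d+k)/\epsilon^2\})$.

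For arbitrary discrete side information, a linear program determines the cost of large finite classes. VC classes can be polynomially harder: we give a problem in which $O(d)$ samples suffice for every class of size $2^d$, while a class of VC dimension at most $d$ needs $\tilde\Omega(k^{1/3}d)$.

## 1 Introduction

Data sources that agree on the right answer often differ in how reliably they report it. The learner seldom knows their error rates, but it may know which sources use the same annotators, or which are noisier than others. The standard it is held to also varies. A source may be compared with the best performance possible on that source, on its peers, or on the noisiest source of all.

*Multi-distribution learning* (MDL) asks how many samples are needed to meet such a standard on $k$ distributions at once. In the realizable and agnostic settings, the dependence on $k$ and on the VC dimension $d$ is additive [BHPQ17, HJZ22, ZZC+24, Pen24]. Hanashiro, Shetty and Jaillet [HSJ26] found that under bounded noise the choice of standard matters. With $\tilde O(d/\epsilon+k/\epsilon^2)$ samples, one can compete with the known noise bound or with the largest Bayes error. Competing with every individual Bayes error can require $\Omega(k\sqrt d/\epsilon)$ samples.

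An unknown target does not explain this difference, since the largest Bayes error is unknown too. We therefore treat the benchmark and the prior knowledge as variables, and ask:

> *Given a benchmark and a set of possible noise levels, how many times must the learner pay the single-task cost $d/\epsilon$?*

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{err}(f;P)=P(f(X)\ne Y)$. For vectors, $\le$, $\wedge$ (minimum) and $\vee$ (maximum) are coordinatewise, and $\mathbf 1$ is the all-ones vector. A noise bound $\eta\in(0,1/2)$ is fixed throughout, and $Q=[0,\eta]^k$. Implicit constants depend only on $\eta$. A tilde also hides logarithmic factors in $k$ and $1/\epsilon$.

### 1.1 Problem Setup

The learner knows a class $\mathcal F$ and samples adaptively from distributions $P_1,\dots,P_k$ on $\mathcal X\times\{0,1\}$. Some $f^*\in\mathcal F$ satisfies
$$P_i(f^*(X)\neq Y\mid X=x)\le\eta\qquad\text{for all } i \text{ and } x.$$
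The *profile* of the instance is the vector $v^*\in Q$ of Bayes errors $v_i^*=\operatorname{err}(f^*;P_i)$.

A *specification* is a pair $(K,b)$ known to the learner. The *side information* $K\subseteq Q$ is a set of profiles containing $\eta\mathbf 1$. The *benchmark* is a map $b:K\to Q$ with $b(v)\ge v$. Whenever $v^*\in K$, the learner must output classifiers $\hat f_1,\dots,\hat f_k$, not necessarily in $\mathcal F$, with
$$\mathbb P\Big(\operatorname{err}(\hat f_i;P_i)\le b_i(v^*)+\epsilon\ \text{ for all } i\Big)\ge 1-\delta .$$
The three problems of [HSJ26], with a common noise bound, have $K=Q$ and
$$b_i(v)=\eta\ \ \text{(MDL-RCN)},\qquad b_i(v)=\max_j v_j\ \ \text{(MDL-MM)},\qquad b_i(v)=v_i\ \ \text{(MDL-Mass)}.$$
All three are *monotone*, meaning that $v\le v'$ implies $b(v)\le b(v')$.

Let $T_{\rm VC}$ be the smallest total sample budget that suffices, at $\delta=1/4$, for every class of VC dimension at most $d$. Define $T_{\rm fin}\le T_{\rm VC}$ likewise for classes of size at most $2^d$. We may assume that a learner respects its budget whatever data it sees. Most of our rates have the form
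$$R(x)=\frac{(1+x)\,d}{\epsilon}+k\min\Big\{\frac1{\epsilon^2},\frac d\epsilon\Big\}.$$
Lower bounds of this form are stated in the regime
$$\epsilon\le\eta(1-2\eta)/2,\qquad d\ge c_0\log(k/\epsilon),\tag{1}$$
where $c_0$ is a sufficiently large constant.

### 1.2 Overview and Contributions

**Monotone Benchmarks (Sections 3 and 4).** We define the fragility $\kappa_\epsilon(b)\in[0,k]$ of a benchmark. For $K=Q$ and every monotone $b$, we prove
$$R(\kappa_{2\epsilon}(b))\ \lesssim\ T_{\rm fin}\ \le\ T_{\rm VC}\ =\ \tilde O\big(R(\kappa_{\epsilon/2}(b))\big).\tag{Theorem 4.4}$$
The table lists some values. Here $v_{(m)}$ is the $m$th largest coordinate of $v$, and $N[i]$ is the closed neighborhood of $i$ in an undirected graph with independence number $\alpha$.

| Benchmark $b_i(v)$ | Fragility $\kappa_\epsilon(b)$ |
|---|---|
| $\eta$ | $0$ |
| $\max\{v_i,v_{(m)}\}$ | $m$ |
| $\max_{j\in N[i]}v_j$ | between $\alpha$ and $2\alpha$ |
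| $\min\{\eta,v_i+\gamma\}$, for $0\le\gamma<\eta-\epsilon$ | $k\epsilon/(\epsilon+\gamma)$ |
| $\min\{\eta,cv_i\}$, for any $c\ge1$ | $k$ |

The second row runs from MDL-MM at $m=1$ to MDL-Mass at $m=k$. The latter case gives $\tilde\Theta(kd/\epsilon)$, a rate left open in [HSJ26]. The last row shows that no multiplicative approximation factor reduces this cost.

**Side Information (Section 5).** Let $b(v)=v$, and let $K$ be a closed convex set that is closed under $\wedge$ and $\vee$. This covers known groups, rankings, partial orders and Lipschitz conditions. The multiplier is then the fat-shattering dimension of $K$:
$$R(\operatorname{fat}_{2\epsilon}(K))\ \lesssim\ T_{\rm fin}\ \le\ T_{\rm VC}\ =\ \tilde O\big(R(\operatorname{fat}_{\epsilon/8}(K))\big).\tag{Theorem 5.2}$$
The leading term is thus a product of two dimensions, one for the classifiers and one for the noise levels.

**Separation Between Finite and VC Classes (Section 6).** Our lower bound holds for every specification, in terms of a *certificate cost* $C_\epsilon$. When $K$ lies on a grid and $d$ is large, finite classes attain it with no logarithmic loss:
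$$(1+C_{2\epsilon})\,d/\epsilon\ \lesssim\ T_{\rm fin}\ \lesssim\ (1+C_{\epsilon/2})\,d/\epsilon.\tag{Theorems 4.2, 6.1}$$
This upper bound does not extend to VC classes. For one specification, at constant accuracy and large $d$,
$$T_{\rm fin}=O(d)\qquad\text{and}\qquad T_{\rm VC}=\Omega\big(d\,(k/\log k)^{1/3}\big).\tag{Theorem 6.2}$$

## 2 Related Work

**Multi-Distribution Learning.** The closest work is [HSJ26]. It introduced this model, identified the cost of certifying a classifier as the main obstacle, and established the rate $R(0)$ for MDL-RCN and MDL-MM at constant noise. Our first algorithm uses the halving scheme of [BHPQ17], as theirs do, with a new rule for retiring distributions. Our lower bound builds on their idea of planting a signal that the learner must locate. Other causes of a multiplicative overhead are adversarial sources [Qia18] and differing labeling functions [DQ24].

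For agnostic MDL, [AHZ23] asked whether the VC dimension can replace $\log|\mathcal F|$ in the bound of [HJZ22]. It can, up to logarithms [ZZC+24, Pen24]. Theorem 6.2 shows that the analogous replacement fails once the learner has side information about the noise.

**Related Learning Settings.** In multitask learning with a common optimal classifier, adaptation is impossible in general, but a ranking of the sources by relevance restores it [HK22, HX26]. Those results concern fixed datasets and one target, and the ranking is by transfer exponent. A scale-sensitive dimension of error vectors also governs the number of domains needed for domain generalization [DHS25]. The independence number plays a role similar to ours in online learning with feedback graphs [MS11].

**Techniques.** The certificate cost is a max–min design in the spirit of Chernoff [Che59], and is analogous to fractional certificate complexity [Tal13]. Combining certificates with a halving-type learner goes back to Hegedűs [Heg95]. That testing can be nearly as hard as learning is known from distribution-free property testing [BFH21]. Our hiding lemma adapts soft covering [Wyn75] to adaptive sampling, and uses the entropic proof of Chang's inequality [IMR14]. The separation uses Shamir's secret sharing [Sha79].

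## 3 Upper Bound for Monotone Benchmarks

In this section $K=Q$ and $b$ is monotone.

### 3.1 Fragility

Suppose a classifier has error vector $u$. Training on a mixture guarantees that $u-v^*$ is nonnegative and has small $\ell_1$ norm, but does not say where the excess error lies. The classifier is safe for distribution $i$ if no placement of this excess would make it miss the benchmark there.

**Definition 3.1.** For $u\in Q$ and $r>0$, call $i$ *fragile* if it has a *witness* $v\in Q$ with
$$v\le u,\qquad\|u-v\|_1\le r\epsilon,\qquad b_i(v)<u_i-\epsilon .$$
Let $I_\epsilon(u,r)$ be the set of fragile indices. The *fragility* of $b$ is
$$\kappa_\epsilon(b)=\sup_{u\in Q,\ r>0}\frac{|I_\epsilon(u,r)|}{r}.$$

Since $b_i(v)\ge v_i$, a witness for $i$ lowers coordinate $i$ by more than $\epsilon$. Hence no index is fragile when $r\le1$, and $\kappa_\epsilon(b)\le k$.

**Lemma 3.2 (Examples).** *For $\epsilon<\eta$, the fragilities are as listed in Section 1.2.*

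### 3.2 Learning and Certification

We use one standard result [MN06, BBL05]. Suppose the noise is bounded by $\eta$ and the Bayes classifier lies in a class of VC dimension at most $d$. For $\xi\le1/2$, empirical risk minimization (ERM) has excess error at most $\xi$, with probability $1-\delta$, given
$$T_{\rm SL}(\xi,\delta)=O\Big(\frac{d\log(1/\xi)+\log(1/\delta)}{\xi}\Big)$$
samples. This applies to every mixture of the $P_i$, since mixing preserves the noise condition.

> **Algorithm 1.** Set $\kappa=\max\{1,\kappa_{\epsilon/2}(b)\}$, $\xi=\epsilon/(20\kappa)$, $N=\lfloor\log_2k\rfloor+1$ and $U=[k]$. Repeat $N$ times, stopping if $U$ is empty:
>
> 1. Compute an ERM $f$ on $T_{\rm SL}(\xi,\delta/(2N))$ samples from the uniform mixture of $\{P_j:j\in U\}$.
> 2. For $j\in U$, let $\hat u_j$ be the error of $f$ on $\lceil32\epsilon^{-2}\log(4kN/\delta)\rceil$ fresh samples from $P_j$.
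> 3. For $j\in U$, let $\ell_j$ be $\hat u_j-\epsilon/8$ clipped to $[0,\eta]$. For $j\notin U$, let $\ell_j=0$.
> 4. For each $i\in U$ with $\hat u_i\le\eta+\epsilon/4$ and $i\notin I_{\epsilon/2}(\ell,|U|/(10\kappa))$, set $\hat f_i=f$. Then remove these indices from $U$.

Each round has two properties.

- **Correctness.** If $f$ missed the benchmark on a retired index, then $\ell\wedge v^*$ would be a witness for that index.
- **Progress.** At most a tenth of the active indices are fragile, and at most two fifths fail the threshold on $\hat u_i$.

**Theorem 3.3 (Upper bound).** *For every monotone $b$, Algorithm 1 succeeds with probability at least $1-\delta$ and uses*
$$O\Big(\log(2k)\Big[\frac{\kappa\,(d\log(1/\xi)+\log(2k/\delta))}{\epsilon}+\frac{k\log(2k/\delta)}{\epsilon^2}\Big]\Big)$$
*samples. Moreover, $T_{\rm VC}=\tilde O(R(\kappa_{\epsilon/2}(b)))$.*

## 4 Lower Bounds

We now allow any specification $(K,b)$. For $u\in Q$, the profiles under which a classifier with error vector $u$ would fail are
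$$\operatorname{Alt}_\epsilon(u)=\{v\in K:\ v\le u,\ \ b_i(v)<u_i-\epsilon\text{ for some } i\}.$$
The *certificate cost* measures how close an average of these profiles can come to $u$:
$$C_\epsilon=\sup_{u\in Q}\ \frac{\epsilon}{\operatorname{dist}_\infty\big(u,\operatorname{conv}\operatorname{Alt}_\epsilon(u)\big)} .$$
The distance to the empty set is infinite. Every alternative has $\|u-v\|_1>\epsilon$ and $v\le u$, so $C_\epsilon\le k$.

If $\operatorname{Alt}_\epsilon(u)$ is finite and nonempty, the minimax theorem gives a probability vector $w$ on $[k]$ with
$$\langle w,u-v\rangle\ge\epsilon/C_\epsilon\qquad\text{for all }v\in\operatorname{Alt}_\epsilon(u).\tag{2}$$
Thus a single mixture of the distributions exposes every way of failing.

### 4.1 Hiding a Classifier in the Noise

Let $A$ be a set of size at most $k+1$, and let $M=2^{\lfloor d/2\rfloor}$. Take $\mathcal X=\{\bot\}\cup\{0,1\}^{A\times[M]}$. The class consists of the coordinate functions $f_{a,m}(x)=x_{a,m}$, with $f_{a,m}(\bot)=0$. Under (1), it has at most $2^d$ members.

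Choose parameters $s_j\in[0,1]$, $p_{aj},\nu_{aj}\in[0,\eta]$ and $q\in[\eta,1/2]$. With probability $1-s_j$, distribution $j$ returns $(\bot,0)$. Otherwise, $X$ has independent coordinates $X_{a,m}\sim\operatorname{Ber}(p_{aj})$, and the label is drawn as follows.

- Under $P_j^{a,m}$, the label is $X_{a,m}$ flipped with probability $\nu_{aj}$.
- Under the reference law $P_j^0$, the label is an independent $\operatorname{Ber}(q)$ bit.

The reference law need not be a valid instance. Instance $(a,m)$ has profile $v^a_j=s_j\nu_{aj}$. On it, the zero classifier has errors $s_jq_{aj}$, where $q_{aj}=\nu_{aj}+p_{aj}(1-2\nu_{aj})$. Define
$$\chi_{aj}=\frac{s_j(q_{aj}-q)^2}{q(1-q)},\qquad c_{aj}=\frac{\operatorname{KL}(P_j^{a,m}\,\|\,P_j^0)}{\log M}+\chi_{aj}.$$
These do not depend on $m$. The first term of $c_{aj}$ measures progress toward identifying $m$. The second measures what the label frequencies alone reveal.

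**Lemma 4.1 (Hiding).** *Assume (1). Suppose that every $a\in A$ has $v^a\in K$ and an index $i$ with $b_i(v^a)\le s_iq_{ai}-2\epsilon$. If a learner with budget $T$ succeeds with probability at least $3/4$ on every instance $(a,m)$, then every distribution $\mu$ on $A$ satisfies*
$$T\cdot\max_j\mathbb E_{a\sim\mu}[c_{aj}]>10^{-4}.$$

*Proof sketch.* Otherwise, some alternative $a$ receives little attention under the reference law. A truncated second-moment bound transfers this to instance $(a,m)$ with $m$ uniform. Success requires beating the zero classifier by $\epsilon$, and a fixed output does so for only $O(\log(1/\epsilon))$ values of $m$. The learner has too little information to find such a short list. Appendix B has the full proof.

### 4.2 Lower Bound

**Theorem 4.2 (General lower bound).** *Under (1), every specification satisfies $T_{\rm fin}\gtrsim R(C_{2\epsilon})$.*

The new term is $C_{2\epsilon}d/\epsilon$. To obtain it, we replace part of the noise by signal while keeping every label frequency unchanged, so that $\chi_{aj}=0$.

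**Remark.** For MDL-Mass we can take $u=\eta\mathbf 1$, with alternatives that lower one coordinate by just over $2\epsilon$. Then every $s_j=1$, so each distribution has random classification noise. The cost $kd/\epsilon$ therefore arises as soon as the rates are unknown, even if they do not vary with $x$.

For monotone benchmarks, the certificate cost dominates the fragility.

**Lemma 4.3.** *If $K=Q$ and $b$ is monotone, then $C_\epsilon\ge\kappa_\epsilon(b)/4$.*

*Proof sketch.* The witnesses of different indices may concentrate on a few coordinates, where they are easy to detect. By monotonicity we can make those coordinates noiseless, and at least half of the witnesses survive.

Theorem 3.3, Theorem 4.2 and Lemma 4.3 together give the characterization.

**Theorem 4.4 (Monotone benchmarks).** *Assume (1). For $K=Q$ and every monotone $b$,*
$$R(\kappa_{2\epsilon}(b))\lesssim T_{\rm fin}\le T_{\rm VC}=\tilde O\big(R(\kappa_{\epsilon/2}(b))\big).$$

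## 5 Side Information About the Noise

We now fix the strictest benchmark, $b(v)=v$, and vary $K$. Call $K$ a *convex lattice* if it is topologically closed, convex, and closed under $\wedge$ and $\vee$. Any family of constraints $v_i-v_j\le\rho_{ij}$ with $\rho_{ij}\ge0$ defines a convex lattice in $Q$ containing $\eta\mathbf 1$.

View $K$ as a class of functions on $[k]$. A set $I\subseteq[k]$ is *$\gamma$-shattered* if there are thresholds $(t_i)_{i\in I}$ with the following property: for each $S\subseteq I$, some $w\in K$ has $w_i\ge t_i+\gamma$ on $S$ and $w_i\le t_i-\gamma$ on $I\setminus S$. The largest size of such a set is $\operatorname{fat}_\gamma(K)$ [KS94].

Side information can be converted into a benchmark. Let $b^K(v)$ be the least element of $K$ above $v$. It exists because $\{w\in K:w\ge v\}$ is nonempty, compact and closed under $\wedge$. The map $b^K:Q\to Q$ is monotone and equals the identity on $K$. A learner for $(Q,b^K)$ therefore competes with the individual Bayes errors whenever $v^*\in K$.

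**Lemma 5.1.** *For a convex lattice $K$ and $\gamma>0$, we have $\kappa_\gamma(b^K)\le4\operatorname{fat}_{\gamma/4}(K)$. The specification $(K,\mathrm{id})$ has $C_\gamma\ge\operatorname{fat}_\gamma(K)/2$.*

Applying Theorem 3.3 to $(Q,b^K)$ and Theorem 4.2 to $(K,\mathrm{id})$ gives the following.

**Theorem 5.2 (Lattice side information).** *Assume (1). For every convex lattice $K\ni\eta\mathbf 1$ and $b(v)=v$,*
$$R(\operatorname{fat}_{2\epsilon}(K))\lesssim T_{\rm fin}\le T_{\rm VC}=\tilde O\big(R(\operatorname{fat}_{\epsilon/8}(K))\big).$$

**Similar sources.** Suppose $|v_i-v_j|\le\rho(i,j)$ for a known pseudometric $\rho$, and let $2\gamma\le\eta$. For two indices in a shattered set, adding the constraints from the two opposite patterns gives $\rho(i,j)\ge2\gamma$. Conversely, a set $I$ with all distances at least $2\gamma$ is shattered by the functions $j\mapsto\min\{2\gamma,\rho(j,I\setminus S)\}$. The multiplier is therefore a packing number of the sources at scale $\Theta(\epsilon)$. If the Bayes error is constant on each of $g$ known groups, the multiplier is $g$.

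**Ranked sources.** Suppose only that $v_1\le\dots\le v_k$. For $i<j$ in a shattered set, the pattern that is high at $i$ and low at $j$ forces $t_i+\gamma\le t_j-\gamma$. So the intervals $[t_i-\gamma,t_i+\gamma]\subseteq[0,\eta]$ have disjoint interiors. Conversely, any increasing sequence of such intervals gives a shattered set. Hence $\operatorname{fat}_\gamma(K)=\min\{k,\lfloor\eta/(2\gamma)\rfloor\}$, and Theorem 5.2 gives
$$T_{\rm VC}=\tilde\Theta\Big(\min\Big\{\frac{kd}{\epsilon},\ \frac{d+k}{\epsilon^2}\Big\}\Big).$$
A ranking restores additivity in $d$ and $k$, but only at the agnostic rate.

## 6 General Specifications

Without monotonicity, the distributions worth checking may change each time the learner improves its classifier. Whether it must then pay again depends on the kind of class.

### 6.1 Finite Classes

**Theorem 6.1 (Finite-class upper bound).** *Let $(K,b)$ be any specification with $K\subseteq\tau\mathbb Z^k$, where $0<\tau\le\epsilon/4$ and $\epsilon\le1$. Then*
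$$T_{\rm fin}\lesssim\frac{(1+C_{\epsilon/2})\,d}{\epsilon}+\frac{k^2\log(k/\tau)}{\tau^3}.$$

A coarser grid can always be subdivided. The second term does not depend on $d$, and we have not optimized it.

*Proof sketch.* Run one exponential-weights learner throughout, and feed it the mixture (2) for the best errors found so far. While the specification is unmet, each batch either improves an error or incurs regret $\Omega(\epsilon/(1+C_{\epsilon/2}))$ per sample. The total regret is $O(\log|\mathcal F|)$, however often the mixture changes.

### 6.2 VC Classes

**Theorem 6.2 (Separation).** *Let $\eta=1/4$, $\epsilon=1/16$ and $b(v)=v$. For every sufficiently large $k$, there is $K\subseteq\{0,1/4\}^k$ such that, for all $d\ge k$,*
$$T_{\rm fin}=O(d+k^2\log k)\qquad\text{and}\qquad T_{\rm VC}=\Omega\big(d\,(k/\log k)^{1/3}\big).$$

*Proof sketch.* Arrange the distributions in $m$ levels of $16m^2$ blocks. One block per level contains noiseless distributions, and their positions spell the address of the next such block. To check a classifier, it suffices to inspect the first unresolved block, so the certificate cost is at most $2$.

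We construct a class in which each of these blocks has its own secret of $\Theta(d)$ bits. The labels of a block look like noise for the first $\Omega(d)$ samples. Independent secrets would normally give VC dimension $\Theta(md)$. To avoid this, we let the unlabeled points of each such block be secret shares of all earlier secrets. Slightly more than $n=\Theta(d/m)$ shares determine those secrets, which keeps the VC dimension at most $d$. Any $n$ shares look random, so searching the blocks directly is too expensive. The learner must follow the addresses and pay $\Omega(d)$ at each level.

## 7 Discussion

Pooling data quickly produces a classifier that is good on most distributions. The remaining cost comes from ruling out excess error that looks like noise. Fragility measures how much a benchmark depends on such error, and side information helps by limiting where it can be. Our bounds are worst-case over classes, treat $\eta$ as a constant, and make no claim of computational efficiency.

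**Future Directions.**

1. **General specifications for VC classes.** Theorem 6.2 shows that the certificate cost does not characterize $T_{\rm VC}$. We do not know what does.
2. **The largest separation.** Under (1), the largest possible ratio $T_{\rm VC}/T_{\rm fin}$ lies between $\tilde\Omega(k^{1/3})$ and $\tilde O(k)$.
3. **Convex side information.** If each source mixes a few annotators in known proportions, $K$ is convex but need not be a lattice. Does convexity alone rule out a polynomial separation?

## A Proofs of Section 3

We use Turán's bound here and in Appendix C: a graph with $n$ vertices and $e$ edges has an independent set of size at least $n^2/(n+2e)$.

### A.1 Proof of Lemma 3.2

For $b=\eta\mathbf 1$, no witness exists. In the other cases, let $I=I_\epsilon(u,r)$ be nonempty, so that $r>1$.

**Order statistic.** Take $i\in I$ with the smallest $u_i$, and a witness $v$ for it. At most $m-1$ coordinates of $v$ are at least $u_i-\epsilon$. So $v$ lowers at least $|I|-m+1$ coordinates by more than $\epsilon$, and $|I|\le r+m-1\le mr$.

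Conversely, let $u$ equal $\eta$ on $m$ coordinates and $0$ elsewhere. For every $r>1$, each of these $m$ indices is fragile, by lowering it alone. Hence $\kappa_\epsilon=m$.

**Graph.** The same choice of $u$ on a maximum independent set gives $\kappa_\epsilon\ge\alpha$. For the upper bound, fix a witness for each $i\in I$. It lowers coordinate $i$ by more than $\epsilon$, and does the same to every neighbor $j$ with $u_j\ge u_i$. If $I$ spans $e$ edges, summing over the witnesses gives $r|I|\ge|I|+e$. Turán's bound then gives $\alpha\ge|I|/(2r)$.

**Additive slack.** A witness for $i$ must lower coordinate $i$ by more than $\epsilon+\gamma$. At $u=\eta\mathbf 1$, this suffices for every $i$. Hence $\kappa_\epsilon=k\epsilon/(\epsilon+\gamma)$.

**Multiplicative slack.** Take $u=r\epsilon\mathbf 1$ with $r$ slightly above $1$. Lowering coordinate $i$ to $0$ gives a witness for $i$. Hence $\kappa_\epsilon=k$. ∎

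### A.2 Proof of Theorem 3.3

In a given round, write $u_j=\operatorname{err}(f;P_j)\ge v_j^*$. By the ERM guarantee, Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every round satisfies
$$\sum_{j\in U}(u_j-v_j^*)\le|U|\xi\qquad\text{and}\qquad|\hat u_j-u_j|\le\epsilon/8\ \text{ for all }j\in U.$$
Assume this event, and put $r=|U|/(10\kappa)$.

**Correctness.** We have $\ell_j\le u_j$ on $U$ and $\ell_j=0$ elsewhere. So $v=\ell\wedge v^*$ satisfies $v\le\ell$ and $\|\ell-v\|_1\le|U|\xi=r\epsilon/2$. If $i$ is retired, then $v$ is not a witness for it. By monotonicity,
$$b_i(v^*)\ge b_i(v)\ge\ell_i-\epsilon/2 .$$
Since $\hat u_i\le\eta+\epsilon/4$, we also have $\ell_i\ge\hat u_i-\epsilon/4\ge u_i-3\epsilon/8$. Therefore $u_i\le b_i(v^*)+\epsilon$.

**Progress.** The fragile set has size at most $\kappa r=|U|/10$. An index with $\hat u_i>\eta+\epsilon/4$ has $u_i-v_i^*>\epsilon/8$, and there are at most $8|U|\xi/\epsilon\le2|U|/5$ of these. So at least half of $U$ is retired, and $U$ is empty after $N$ rounds.

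Summing the sample sizes gives the displayed bound. It is $\tilde O(R(\kappa_{\epsilon/2}(b)))$ when $d\ge1/\epsilon$. When $d<1/\epsilon$, run ERM on each distribution separately instead. This uses $\tilde O(kd/\epsilon)=\tilde O(R(0))$ samples. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

Put $\gamma=0.01$, and suppose that $T\max_j\mathbb E_\mu[c_{aj}]\le\gamma^2$. Let $\mathbb P_0$ be the law of the run on the reference distributions, and let $N_j$ count the requests to distribution $j$. Averaging over $\mu$, we find $a\in A$ with
$$\mathbb E_0\sum_jN_jc_{aj}\le\gamma^2 .$$
Fix this $a$ and its index $i$. Modify the learner to *abort* just before any request that would take $\sum_jN_jc_{aj}$ above $\gamma$. By Markov's inequality, $\mathbb P_0(\text{abort})\le\gamma$.

From now on, $\mathbb P_0$ and $\mathbb P_m$ denote the laws of the modified run, including the learner's coins, under the reference and under instance $(a,m)$. Let $L_m=d\mathbb P_m/d\mathbb P_0$. By (1), we may assume $\log M\ge100$.

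**Step 1: the likelihood ratio is rarely large.** The chain rule and the abort rule give $\mathbb E_m\log L_m\le\gamma\log M$. The negative part satisfies $\mathbb E_m(\log L_m)_-=\mathbb E_0(L_m\log L_m)_-\le1$. Markov's inequality for the positive part gives
$$\mathbb P_m(L_m>\sqrt M)\le\frac{\gamma\log M+1}{\frac12\log M}\le0.04 .$$

**Step 2: second moment.** Let $\ell_m$ be the likelihood ratio of one sample from distribution $j$. It equals $1$ at $\bot$. Under $P_j^0$, given $X\neq\bot$ and $Y$, the variables $\ell_1,\dots,\ell_M$ are independent. Their mean is $q_{aj}/q$ if $Y=1$, and $(1-q_{aj})/(1-q)$ if $Y=0$. So for $m\ne m'$,
$$\mathbb E_0[\ell_m\ell_{m'}]=1-s_j+s_j\Big(\frac{q_{aj}^2}{q}+\frac{(1-q_{aj})^2}{1-q}\Big)=1+\chi_{aj}.$$
Along the run, $L_mL_{m'}/\prod_j(1+\chi_{aj})^{N_j}$ is therefore a martingale of mean one. Its denominator is at most $e^\gamma$ by the abort rule, so $\mathbb E_0[L_mL_{m'}]\le e^\gamma$. Hence
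$$\bar L=\frac1M\sum_mL_m\mathbb I\{L_m\le\sqrt M\}\qquad\text{satisfies}\qquad\mathbb E_0\bar L^2\le e^\gamma+M^{-1/2}\le2 .$$

**Step 3: an output is good for few $m$.** For any classifier $f$, let
$$\Lambda(f)=\{m:\operatorname{err}(f;P_i^{a,m})\le s_iq_{ai}-\epsilon\}.$$
Let $\pi$ be the product law of $X$ on $\{0,1\}^{A\times[M]}$ in distribution $i$, and let $E=\{x\ne\bot:f(x)=1\}$. Comparing $f$ with the zero classifier gives
$$\operatorname{err}(f;P_i^{a,m})-s_iq_{ai}\ge s_i(1-2\nu_{ai})\,\mathbb E_\pi\big[\mathbb I_E\,(1-2X_{a,m})\big].$$
So $m\in\Lambda(f)$ forces $\pi(E)\ge\epsilon$ and $\pi(X_{a,m}=1\mid E)>1/2$, whereas $p_{ai}\le\eta$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. If $\Lambda(f)$ is nonempty, Pinsker's inequality then gives
$$\log(1/\epsilon)\ge\operatorname{KL}\big(\pi(\cdot\mid E)\,\|\,\pi\big)\ge2(1/2-\eta)^2\,|\Lambda(f)| .$$
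By (1), it follows that $|\Lambda(f)|\le0.1\sqrt M$ for every $f$.

**Conclusion.** If the original learner succeeds on $(a,m)$, then the modified learner either aborts or outputs $\hat f_i$ with $m\in\Lambda(\hat f_i)$. Split according to whether $L_m>\sqrt M$, and change measure to $\mathbb P_0$ when it is not. The success probability, averaged over $m$, is at most
$$0.04+\mathbb E_0\big[\bar L\,\mathbb I\{\text{abort}\}\big]+\frac{\sqrt M}{M}\max_f|\Lambda(f)|\le0.04+\sqrt{2\gamma}+0.1<\frac34,$$
where we used Cauchy–Schwarz. This is a contradiction. ∎

### B.2 Proof of Theorem 4.2

We apply Lemma 4.1 three times. Let $h$ be the binary entropy, and note that $\log M=\Theta(d)$.

**The term $C_{2\epsilon}d/\epsilon$.** Fix $u\in Q$ and $\bar v\in\operatorname{conv}\operatorname{Alt}_{2\epsilon}(u)$. By Carathéodory's theorem, $\bar v=\mathbb E_{a\sim\mu}v^a$ for at most $k+1$ profiles $v^a\in\operatorname{Alt}_{2\epsilon}(u)$. Set
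$$q=\eta,\qquad s_j=\frac{u_j}{\eta},\qquad\nu_{aj}=\frac{\eta v_j^a}{u_j},\qquad p_{aj}=\frac{\eta-\nu_{aj}}{1-2\nu_{aj}},$$
with $\nu_{aj}=\eta$ if $u_j=0$. Then $p_{aj},\nu_{aj}\in[0,\eta]$, and instance $(a,m)$ has profile $v^a$. Also $q_{aj}=\eta$, so $\chi_{aj}=0$ and $s_jq_{aj}=u_j$. The hypothesis of the lemma therefore holds. Concavity gives $h(\nu)\ge(\nu/\eta)h(\eta)$ for $\nu\le\eta$, and hence
$$\operatorname{KL}(P_j^{a,m}\|P_j^0)=s_j\big(h(\eta)-h(\nu_{aj})\big)\le\frac{h(\eta)}{\eta}(u_j-v_j^a).$$
The lemma yields $T_{\rm fin}\gtrsim d/\|u-\bar v\|_\infty$. Now take the supremum over $u$ and $\bar v$.

The other two terms were obtained in [HSJ26] for VC classes at $\eta=1/4$. We derive them for finite classes and any fixed $\eta$. In both cases take $s_j=1$ and $\nu_{aj}=\eta$, so that the profile and its benchmark equal $\eta\mathbf 1$. Put $p=2\epsilon/(1-2\eta)$. By (1), $p\le\eta$ and $\eta+2\epsilon\le1/2$.

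**The term $d/\epsilon$.** Take $|A|=1$, $p_{aj}=p$ for all $j$, and $q=\eta+2\epsilon$. Then $q_{aj}=q$, so $\chi_{aj}=0$. The relative entropy is $h(\eta+2\epsilon)-h(\eta)=O(\epsilon)$. Hence $T_{\rm fin}\gtrsim d/\epsilon$.

**The term $k\min\{1/\epsilon^2,d/\epsilon\}$.** Take $A=[k]$, $\mu$ uniform, $p_{aj}=p\,\mathbb I\{a=j\}$ and $q=\eta$. Then $c_{aj}=0$ for $j\ne a$. For $j=a$, we have $q_{aa}=\eta+2\epsilon$ and $\chi_{aa}=O(\epsilon^2)$. The relative entropy is $p\operatorname{KL}(\operatorname{Ber}(1-\eta)\|\operatorname{Ber}(\eta))=O(\epsilon)$. Hence $T_{\rm fin}\gtrsim k/(\epsilon/d+\epsilon^2)$.

The largest of the three bounds is $\Omega(R(C_{2\epsilon}))$. ∎

### B.3 Proof of Lemma 4.3

Let $I=I_\epsilon(u,r)$ be nonempty, with witnesses $v^i$. The *load* of coordinate $j$ is $\sum_{i\in I}(u_j-v_j^i)$. The loads sum to at most $|I|r\epsilon$. So the set $J$ of indices in $I$ with load at most $2r\epsilon$ has size at least $|I|/2$.

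Obtain $\tilde u$ and $\tilde v^i$ by setting all coordinates outside $J$ to zero. For $i\in J$, monotonicity gives
$$b_i(\tilde v^i)\le b_i(v^i)<\tilde u_i-\epsilon,$$
so $\tilde v^i\in\operatorname{Alt}_\epsilon(\tilde u)$. The average of these $|J|$ vectors is within $2r\epsilon/|J|\le4r\epsilon/|I|$ of $\tilde u$ in every coordinate. Hence $C_\epsilon\ge|I|/(4r)$. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 5.1

**Fragility.** Let $I=I_\gamma(u,r)$ be a nonempty fragile set for $b^K$, with witnesses $v^i$. Join distinct $i,j\in I$ if $u_j-v_j^i>\gamma/2$ or $u_i-v_i^j>\gamma/2$. Each witness spends more than $\gamma$ of its budget $r\gamma$ on its own coordinate, so it creates at most $2r-2$ edges. Turán's bound gives an independent set $J$ with $|J|\ge|I|/(4r)$.

For $i\in J$, let $w^i=b^K(v^i)\in K$. Then $w^i_i<u_i-\gamma$, while $w^i_j\ge v^i_j\ge u_j-\gamma/2$ for $j\in J\setminus\{i\}$. For $S\subseteq J$, the vector
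$$\eta\mathbf 1\wedge\bigwedge_{i\in J\setminus S}w^i$$
lies in $K$. Its $j$th coordinate is at least $u_j-\gamma/2$ for $j\in S$, and less than $u_j-\gamma$ for $j\in J\setminus S$. So $J$ is $\gamma/4$-shattered, with thresholds $u_j-3\gamma/4$. This gives $|I|/r\le4\operatorname{fat}_{\gamma/4}(K)$.

**Certificate cost.** Let $I$ be a nonempty $\gamma$-shattered set. Let $w^0$ realize the pattern $\emptyset$, and let $w^i$ realize $\{i\}$ for $i\in I$. Let $u\in K$ be the maximum of all these vectors, and let $z^i\in K$ be their maximum with $w^i$ omitted. Then $u_i-z_i^i\ge2\gamma$.

We have $u_j>z_j^i$ only if $w^i$ is the unique maximizer in coordinate $j$. So the vectors $u-z^i$ have disjoint supports. By convexity,
$$v^i=u-\frac{2\gamma}{\|u-z^i\|_\infty}(u-z^i)$$
lies in $K$. It satisfies $v^i\le u$ and $\|u-v^i\|_\infty=2\gamma$, so $v^i\in\operatorname{Alt}_\gamma(u)$. By disjointness, the average of the $v^i$ is at distance $2\gamma/|I|$ from $u$. Hence $C_\gamma\ge|I|/2$. ∎

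## D Proofs of Section 6

### D.1 Proof of Theorem 6.1

Set
$$\lambda=\frac{1-2\eta}{2},\qquad\beta=\frac{\epsilon}{4(1+C_{\epsilon/2})},\qquad B=\Big\lceil\frac{4k}{\tau}\Big\rceil,\qquad n=\Big\lceil\frac{128\,d}{\lambda\beta B}\Big\rceil .$$
To *score* a classifier, estimate each of its $k$ errors on fresh samples and round to the nearest multiple of $\tau$. We will score $B+1$ classifiers. By Hoeffding's inequality, $O(k^2\tau^{-3}\log(k/\tau))$ samples in total make all estimates accurate to $\tau/4$, with probability at least $7/8$.

**The algorithm.** For each distribution $j$, keep an incumbent $\hat f_j$ and its score $\ell_j$. Initially, all incumbents equal one arbitrary classifier. Also keep exponential weights $\pi_t(f)\propto e^{-\lambda L_{t-1}(f)}$ on $\mathcal F$, where $L_t(f)$ counts the mistakes of $f$ on the first $t$ training samples. Run $B$ batches as follows.

1. If some $\ell_j\ge\eta+\epsilon/4$, let $w$ be the point mass on such a $j$. Otherwise, let $w$ satisfy (2) at scale $\epsilon/2$ for $u=\ell\wedge\eta\mathbf 1$. If $\operatorname{Alt}_{\epsilon/2}(u)$ is empty, any $w$ will do.
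2. Draw $n$ training samples from $\sum_jw_jP_j$, updating the weights.
3. Choose a uniformly random time $t$ in this batch, draw $g\sim\pi_t$, and score $g$. Make $g$ the incumbent wherever its score is strictly lower.

Output the final incumbents. The total sample size is as claimed.

**Regret.** Write $\mathcal E_w(f)=\sum_jw_j(\operatorname{err}(f;P_j)-v_j^*)\ge0$. Let $Z_f$ be the loss of $f$ minus that of $f^*$ on one training sample. Then $\mathbb EZ_f=\mathcal E_w(f)$, and bounded noise gives $\mathbb EZ_f^2\le\mathcal E_w(f)/(1-2\eta)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-\lambda Z_f}\le1-\lambda\mathcal E_w(f)/2 .$$
The potential $\Phi_t=\log\sum_fe^{-\lambda(L_t(f)-L_t(f^*))}$ is nonnegative, and $\Phi_0\le d$. By $\log x\le x-1$, its conditional expected increment is at most $-\frac\lambda2\mathbb E_{f\sim\pi_t}\mathcal E_w(f)$. Summing over time, the choices $(w^r,g^r)$ of the batches satisfy
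$$\mathbb E\sum_{r=1}^B\mathcal E_{w^r}(g^r)\le\frac{2d}{\lambda n}\le\frac{B\beta}{64}.$$
So with probability at least $7/8$, this sum is less than $B\beta/8$. Assume this event and the accuracy of all estimates. Together they have probability at least $3/4$.

**Correctness.** Every score is within $3\tau/4$ of the true error. Since $v_j^*\in\tau\mathbb Z$, the score $\sigma_j$ of any scored classifier $g$ satisfies
$$0\le\sigma_j-v_j^*\le4\big(\operatorname{err}(g;P_j)-v_j^*\big).\tag{3}$$
If $\ell\le b(v^*)+\frac{3\epsilon}4\mathbf 1$ at the end, the output is correct. Suppose not. Since $\ell$ only decreases, this inequality also fails at the start of every batch.

We claim that $\langle w,\ell-v^*\rangle\ge\beta$ in every batch. This is immediate in the first case of step 1. In the second case, $v^*\le u$ by (3), and $u_j>\ell_j-\epsilon/4$ for all $j$. So $v^*\in\operatorname{Alt}_{\epsilon/2}(u)$, and the claim follows from (2).

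Each $\ell_j$ drops at most $2/\tau$ times, so at least $B/2$ batches change no incumbent. In such a batch $\sigma\ge\ell$, and (3) gives $\mathcal E_w(g)\ge\beta/4$. These batches contribute at least $B\beta/8$ to the sum, a contradiction. ∎

### D.2 Proof of Theorem 6.2

**The side information.** Let $m\ge2$ be the largest power of two with $2mW\log_2W\le k$, where $W=16m^2$. Then $m=\Theta((k/\log k)^{1/3})$. Form $m$ *levels*, each with $W$ *blocks*, where a block consists of $\log_2W$ ordered pairs of distributions. Any remaining distributions are padding.

A *path* is a sequence $J=(J_1,\dots,J_{m+1})\in[W]^{m+1}$ with $J_1=1$. Let $B_t$ be block $J_t$ of level $t$. In each pair of $B_t$, declare one member *clean*, chosen by the corresponding binary digit of $J_{t+1}-1$. The profile of $J$ is $0$ on the clean distributions and $1/4$ on all others. Let $K$ consist of these profiles and $\frac14\mathbf 1$.

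**Finite classes.** We show that $C_\gamma\le2$ for $\gamma=1/32$. Theorem 6.1 with $\tau=1/64$ then gives the upper bound.

Suppose $\operatorname{Alt}_\gamma(u)$ is nonempty. All its members are profiles of paths. Call a block *settled* if each of its pairs has a member $j$ with $u_j\le\gamma$. If a settled block lies on the path of every alternative $v$, then $v\le u$ forces those members to be clean. All alternatives then agree on the next block, and they satisfy $u_j-v_j\le\gamma$ throughout the settled one.

Start from the first block and follow these common addresses. We must reach an unsettled block, since $u$ and $v$ agree off the path and some coordinate has $u_j-v_j>\gamma$. That block has a pair with $u_j>\gamma$ for both members, and every alternative vanishes on one of the two. So every convex combination of alternatives is at distance at least $\gamma/2$ from $u$.

**The VC class.** Let $D$ be the largest multiple of $2m$ with $4D\le d$. Since $d\ge k$, we have $D\ge d/8\ge4m^3\log_2W$. Put $n=D/m\le D/2$.

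Let $\mathbb F$ be the field with $4^{mD}$ elements, identified with $(\mathbb F_4^D)^m$ as a vector space over $\mathbb F_4$. Write $z(s)\in\mathbb F_4^D$ for the first component of $s\in\mathbb F$. The domain is $[k]\times\mathbb F\times\mathbb F$.

A hypothesis is given by a path $J$, vectors $\theta_1,\dots,\theta_m\in\mathbb F_4^D$, and polynomials $p_1,\dots,p_m$ over $\mathbb F$ of degree at most $n$ with
$$p_t(0)=(\theta_1,\dots,\theta_{t-1},0,\dots,0).$$
It labels $(j,s,y)$ by $1$ exactly when $j$ is clean for $J$ and, with $t$ the level of $j$,
$$y=p_t(s)\qquad\text{and}\qquad\langle\theta_t,z(s)\rangle=0 .$$

**Lemma D.1.** *This class has VC dimension at most $d$.*

*Proof.* Let $S$ be shattered. It contains no padding points, since these always have label $0$. For each level $t$, choose a largest set $S_t$ of at most $n+1$ points of $S$ at that level with distinct values of $s$. The hypotheses that equal $1$ on all the $S_t$ realize $2^{|S|-\sum_t|S_t|}$ patterns on $S$.

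Let $t^*$ be the highest level with $|S_t|=n+1$, if there is one. We claim that $J$ and $\theta_{t^*}$ determine each of these patterns.

- If $|S_t|\le n$, every point of $S$ at level $t$ shares its value of $s$ with a point of $S_t$. That point fixes $p_t(s)$ and forces $\langle\theta_t,z(s)\rangle=0$. So $J$ determines the label.
- If $|S_t|=n+1$, interpolation determines $p_t$. Moreover, either $t=t^*$ or $\theta_t$ can be read from $p_{t^*}(0)$.

So there are at most $W^m4^D$ patterns, and
$$|S|\le m(n+1)+m\log_2W+2D\le4D\le d.\qquad∎$$

**The hard instance.** Choose the path, the vectors $\theta_t$ and all nonconstant coefficients of the $p_t$ independently and uniformly. This defines $f^*$.

A distribution $j\in B_t$ draws $s$ uniformly and returns the point $(j,s,p_t(s))$. Every other distribution returns $(j,s,y)$ with $s$ and $y$ independent and uniform. Clean distributions label by $f^*$. On all the others $f^*=0$, and the label is an independent $\operatorname{Ber}(1/4)$ bit. This is a valid instance whose profile is that of $J$.

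Consider a learner with budget $T\le mD/4$. Call a block *heavy* once it has received more than $n$ requests. At most $T/n\le m^2/4$ blocks become heavy. We show that the learner succeeds with probability at most $1/8$. This proves $T_{\rm VC}>mD/4\ge md/32$.

**Step 1: levels are rarely skipped.** Fix $t\in\{2,\dots,m\}$. Give $B_{t-1}$ a *quota* of $D/2$ requests, and each of $B_t,\dots,B_m$ a quota of $n$. Stop the run at the first request that exceeds a quota, recording that request but not its answer. Let $E_t$ be the event that the run is stopped by the quota of $B_t$. Let $N_t$ be the number of heavy blocks at level $t$ in the stopped run.

Define a *hybrid* experiment by making two changes. All labels in $B_{t-1},\dots,B_m$ become independent $\operatorname{Ber}(1/4)$ bits. All values of $y$ in $B_t,\dots,B_m$ become independent and uniform. We claim that the joint law of $J$ and the stopped run changes by at most $\zeta=m4^{-D/2}$ in total variation.

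To see this, draw in advance the sequence of values $s$ that each $B_r$ will use, whichever of its members is requested. Except with probability $\zeta$, the first $D/2$ vectors $z(s)$ in each sequence are linearly independent. The corresponding values of $s$ are then distinct and nonzero. Condition on such sequences, on $J$, on $\theta_1,\dots,\theta_{t-2}$ and on $p_1,\dots,p_{t-1}$.

- The vectors $\theta_{t-1},\dots,\theta_m$ are still independent and uniform. So for $r\ge t-1$, the inner products $\langle\theta_r,z(s)\rangle$ within the quotas are independent and uniform on $\mathbb F_4$.
- Given all the $\theta_r$, each $p_r$ with $r\ge t$ has $n$ independent uniform nonconstant coefficients. So its values at $n$ distinct nonzero points are independent and uniform.

All answers within the quotas therefore have exactly their hybrid law, which proves the claim.

In the hybrid, no answer depends on $J_t$. Condition on the whole unstopped run and on all $J_r$ with $r\neq t$. Then $J_t$ is still uniform. Let $N$ count the level-$t$ blocks that become heavy before any quota other than that of $B_t$ is exceeded. The event $E_t$ occurs exactly when $B_t$ is one of them, which has conditional probability $N/W\le1/2$. If $E_t$ does not occur, then $N_t=N$. Hence
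$$\mathbb P_{\rm hyb}(E_t)\le\mathbb E_{\rm hyb}[2N_t/W].$$
Both $\mathbb I\{E_t\}$ and $2N_t/W$ are $[0,1]$-valued functions of $J$ and the stopped run. So in the real experiment, $\mathbb P(E_t)\le\mathbb E[2N_t/W]+2\zeta$. Since $\sum_tN_t\le m^2/4$,
$$\sum_{t=2}^m\mathbb P(E_t)\le\frac1{32}+2m^24^{-D/2}\le\frac1{16}.$$

**Step 2: the last block is rarely heavy.** Suppose that $B_m$ becomes heavy and no $E_t$ occurs. We show, for $t=m,\dots,2$, that $B_{t-1}$ receives more than $D/2$ requests before any of $B_t,\dots,B_m$ becomes heavy.

Indeed, $B_t$ becomes heavy, and is the first of $B_t,\dots,B_m$ to do so. This holds by assumption for $t=m$, and by the previous case and $D/2\ge n$ otherwise. Since $E_t$ does not occur, the quota of $B_{t-1}$ must have been exceeded earlier.

The learner has then used more than $(m-1)D/2\ge T$ samples, which is impossible. So $B_m$ becomes heavy with probability at most $1/16$.

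**Step 3: otherwise the learner rarely succeeds.** The vector $\theta_m$ affects only the labels in $B_m$. Fix all other randomness, including the learner's coins and the draws of all points and noise bits. As $\theta_m$ varies, runs in which $B_m$ is not heavy see at most $n$ bits that depend on it. They therefore produce at most $2^n$ different outputs.

Fix a clean distribution in $B_m$, on which success requires error at most $1/16$. Two values of $\theta_m$ that span different subspaces give labels that differ with probability at least $3/8$. So each output succeeds for at most three values of $\theta_m$. The probability of succeeding while $B_m$ is not heavy is therefore at most $3\cdot2^n4^{-D}\le1/16$.

Together with Step 2, this bounds the success probability by $1/8$. ∎
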